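\documentclass{amsproc}
\usepackage{amssymb}
\usepackage{amsfonts}

\DeclareMathOperator{\modu}{mod}
\DeclareMathOperator{\vol}{vol}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Part}{{\mathcal A}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\Gnp}{G(n,p)}
\newcommand{\modA}{\modu_{\Part}}
\newcommand{\Pra}[1]{\Pr\left(#1\right)}
\newcommand{\Bin}[2]{\mathrm{Bin}\left(#1,#2\right)}

\begin{document}

\title[A short proof of the modularity bound for $G(n,p)$]{A short proof of the upper bound on the modularity of $\mathbf{G(n,p)}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Modularity measures how clearly a graph splits into communities. In 2025 Rybarczyk and Sulkowska showed that, for $16.17\le np\ll n$, the modularity of the binomial random graph $\Gnp$ is with high probability at most $c/\sqrt{np}$, where $c=(3+2\sqrt2)/2\approx 2.91$. We give a self-contained proof that takes about one page. It bounds modularity by a centered quadratic form in a vector of signs and then estimates a single exponential moment. It yields the constant $2.4$ and works for every $p=p(n)\in(0,1]$. With the same moment inequality we also rederive their lower bound, for large constant $np$, from the bisection theorem of Dembo, Montanari, and Sen.
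\end{abstract}

\maketitle

\section{Introduction}

Large networks are often analyzed by dividing their vertices into densely connected groups. The standard score for such a division is \emph{modularity}, proposed by Newman and Girvan in 2004 \cite{Newman2004}. Popular clustering methods, such as the Louvain \cite{BlGuLaLe08} and Leiden \cite{TrWaEc19} algorithms, search for a partition with a high score. To interpret their output one should know how high a score can occur by chance.

For the binomial random graph $\Gnp$ this question was answered up to a constant factor by McDiarmid and Skerman in 2020 \cite{McDiarmid2020}: if $1/n\le p\le 0.99$, then with high probability the modularity has order $1/\sqrt{np}$. In 2025 Rybarczyk and Sulkowska \cite{RS2025} obtained an upper bound with a small explicit constant for $np\ll n$, and did so without spectral methods. An account of both results, and of other random graph models, is given in the survey \cite{Survey}. We know of no later improvement or simplification of their upper bound.

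In this paper we give a much shorter proof of that bound, which also lowers the constant to $2.4$ and removes all restrictions on $p$. The only probabilistic inequalities it takes for granted are those of Markov and Chebyshev.

Section~\ref{Sec:notation} contains the definitions, the earlier theorems, and our statement. The upper bound is proved in Section~\ref{Sec:upper}, apart from one moment estimate, which is verified in Section~\ref{Sec:moment}. Section~\ref{Sec:lower} is a supplement on the lower bound from \cite{RS2025} and is not needed for the upper bound.

\section{Notation and statement of results}\label{Sec:notation}

We write $[n]=\{1,\ldots,n\}$. Asymptotic notation refers to $n\to\infty$, and $f\ll g$ means $f=o(g)$. A subscript, as in $o_{\dd}(1)$, indicates that the named parameter tends to infinity instead. An event holds with high probability (whp) if its probability is $1-o(1)$.

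Let $G$ be a simple graph on $[n]$ with edge set $E(G)$, and let $e(G)=|E(G)|$. We abbreviate the unordered pair $\{u,v\}$ to $uv$. For $S\subseteq[n]$ we denote its complement by $\bar S$, the number of edges inside $S$ by $e(S)$, and the number of edges joining $S$ to $\bar S$ by $e(S,\bar S)$. The volume of $S$ is $\vol(S)=\sum_{v\in S}\deg(v)$. In the random graph $\Gnp$ each pair of vertices of $[n]$ is an edge with probability $p=p(n)$, independently of the other pairs. We always put $\dd=np$.

\begin{definition}[Modularity, \cite{Newman2004}]
If $e(G)\ge1$, the modularity score of a partition $\Part$ of the vertices of $G$ is
\begin{equation}\label{Eq:def}
	\modA(G)=\sum_{S\in\Part}\frac{e(S)}{e(G)}-\sum_{S\in\Part}\left(\frac{\vol(S)}{2e(G)}\right)^2 .
\end{equation}
The modularity $\modu(G)$ is the largest score of any partition. An edgeless graph has modularity $0$.
\end{definition}

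The first sum in \eqref{Eq:def} is at most $1$, so $\modu(G)\le1$ for every $G$. The first upper bound of the right order for $\Gnp$ was the following.

\begin{theorem}[Theorem 1.3 of \cite{McDiarmid2020}]
There is a constant $b$ such that, for every $p=p(n)\in(0,1]$, whp $\modu(\Gnp)\le b/\sqrt{\dd}$.
\end{theorem}

Its proof goes through the spectral gap of a large subgraph of $\Gnp$ and leaves $b$ unspecified. An explicit value is supplied by the main theorem of \cite{RS2025}.

\begin{theorem}[Theorem 7 of \cite{RS2025}]\label{Thm:RS}
If $16.17\le\dd\ll n$, then whp
\[
	\modu(\Gnp)\le\frac{3+2\sqrt2}{2}\cdot\frac1{\sqrt{\dd}}\approx\frac{2.91}{\sqrt{\dd}}.
\]
\end{theorem}

According to Remark 8 of \cite{RS2025}, the same method gives a constant of about $3.06$ for all $\dd\ll n$, and about $2.43$ if in addition $\dd\to\infty$. The method is to show that each part $S$ contributes to \eqref{Eq:def} at most an amount proportional to $|S|$. This calls for estimates of $e(S)$, $e(\bar S)$, and $e(S,\bar S)$ whose errors shrink with the size of the set. Obtaining them involves three ranges of $|S|$ and an appendix on the monotonicity of auxiliary functions.

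We prove the following statement, which contains Theorem~\ref{Thm:RS} and both of these variants.

\begin{theorem}\label{Thm:Main}
Let $p=p(n)\in(0,1]$ be arbitrary and let $\dd=np$. Then whp
\[
	\modu(\Gnp)\le\frac{2.4}{\sqrt{\dd}}.
\]
\end{theorem}

If $\dd\to\infty$, then $2.4$ may be replaced by any constant larger than $2\sqrt{\ln2}\approx1.665$; see Remark~\ref{Rem:large_d}.

Two ideas make the proof short. The first is to give each part a random sign, which replaces all partitions by $2^n$ sign vectors, so that small sets need no special care. This idea is due to Dinh and Thai \cite[Lemma 1]{DinhThai}. It has already been applied to random intersection graphs by Rybarczyk \cite{RybarczykRIG}, and to preferential attachment graphs by Rybarczyk and Sulkowska \cite{RSPA}, who then estimate $e(S)$ and $\vol(S)$ separately.

The second is to subtract from the sign vector its mean. The volumes can then be dropped altogether, and what is left is one sum of independent random variables with nonpositive expectation. The algebra behind this step is familiar: Newman's modularity matrix \cite{Newman2006} annihilates constant vectors, and its quadratic form is at most that of the adjacency matrix. The resulting sum is handled by the classical exponential moment method of Bernstein and Chernoff. Our contribution is to combine these ingredients for $\Gnp$, and each of them is proved below.

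The second result of \cite{RS2025} is a lower bound.

\begin{theorem}[Theorem 9 of \cite{RS2025}]\label{Thm:Lower}
Let $\dd$ be a large constant and let $p=\dd/n$. Then whp
\[
	\modu(\Gnp)\ge\frac{P_*+o_{\dd}(1)}{\sqrt{\dd}},
\]
where $P_*\approx0.7632$ is the Parisi constant appearing in \cite{Dembo2017}.
\end{theorem}

We include a brief derivation of it as well. Here we follow the route of \cite{RS2025}, and the substance lies, as it does there, in the theorem of Dembo, Montanari, and Sen \cite{Dembo2017}.

\section{Upper bound on the modularity of $\mathbf{G(n,p)}$ -- proof of Theorem \ref{Thm:Main}}\label{Sec:upper}

For a graph $G$ on $[n]$ and a sign vector $\sigma\in\{-1,1\}^n$ define
\[
	\bar\sigma=\frac1n\sum_{v\in[n]}\sigma_v
	\qquad\text{and}\qquad
	X_\sigma=\sum_{uv\in E(G)}(\sigma_u-\bar\sigma)(\sigma_v-\bar\sigma).
\]

\begin{fact}\label{Fact:signs}
If $G$ has $m\ge1$ edges, then $\modu(G)\le\max_\sigma X_\sigma/m$.
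\end{fact}

\begin{proof}
Put $t_\sigma=\frac1{2m}\sum_v\deg(v)\sigma_v$. Since $\sum_{uv\in E(G)}(\sigma_u+\sigma_v)=2mt_\sigma$, every $\sigma$ satisfies
\begin{equation}\label{Eq:square}
	\frac{X_\sigma}{m}
	=\frac1m\sum_{uv\in E(G)}\sigma_u\sigma_v-t_\sigma^2+(t_\sigma-\bar\sigma)^2
	\ge\frac1m\sum_{uv\in E(G)}\sigma_u\sigma_v-t_\sigma^2 .
\end{equation}
Given a partition $\Part$, choose independent uniform signs $\varepsilon_S$ for $S\in\Part$, and set $\sigma_v=\varepsilon_S$ for $v\in S$. The mean of $\sigma_u\sigma_v$ is $1$ if $u$ and $v$ lie in the same part, and $0$ otherwise. Also $t_\sigma=\sum_S\varepsilon_S\frac{\vol(S)}{2m}$, so the mean of $t_\sigma^2$ is $\sum_S\bigl(\frac{\vol(S)}{2m}\bigr)^2$. Thus the right-hand side of \eqref{Eq:square} has mean $\modA(G)$, and some $\sigma$ has $X_\sigma/m\ge\modA(G)$.
\end{proof}

In $\Gnp$ one estimate serves for all sign vectors. It is proved in Section~\ref{Sec:moment}.

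\begin{lemma}\label{Lem:moment}
Let $G=\Gnp$ with $\sqrt{\dd}\ge2.4$. For every fixed $\sigma\in\{-1,1\}^n$,
\[
	\E\exp\bigl(X_\sigma/\sqrt{\dd}\bigr)\le e^{n/2}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{Thm:Main}]
Modularity never exceeds $1$, so we need only consider those $n$ for which $\sqrt{\dd}\ge2.4$. Lemma~\ref{Lem:moment}, Markov's inequality, and the union bound give
\[
	\Pra{\max_\sigma X_\sigma\ge1.194\,n\sqrt{\dd}}\le2^n e^{n/2-1.194n}=o(1),
\]
because $\ln2<0.694$. The number of edges is binomial with mean $(n-1)\dd/2\to\infty$, so by Chebyshev's inequality whp $e(\Gnp)\ge0.995\,n\dd/2$. By Fact~\ref{Fact:signs}, whp
\[
	\modu(\Gnp)\le\frac{1.194\,n\sqrt{\dd}}{0.995\,n\dd/2}=\frac{2.4}{\sqrt{\dd}}.\qedhere
\]
\end{proof}

\section{The exponential moment of $X_\sigma$ -- proof of Lemma \ref{Lem:moment}}\label{Sec:moment}

We begin with a standard calculation.

\begin{fact}\label{Fact:mgf}
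Give each pair $uv$ of vertices a fixed real weight $y_{uv}$ with $|y_{uv}|\le5/3$. Then
\[
	\E\exp\Bigl(\sum_{uv\in E(\Gnp)}y_{uv}\Bigr)\le\exp\Bigl(p\sum_{u<v}\bigl(y_{uv}+y_{uv}^2\bigr)\Bigr).
\]
\end{fact}

\begin{proof}
By independence the left-hand side equals $\prod_{u<v}\bigl(1+p(e^{y_{uv}}-1)\bigr)$, which is at most $\exp\bigl(p\sum_{u<v}(e^{y_{uv}}-1)\bigr)$. It remains to note that $k!\ge6\cdot4^{k-3}$ for $k\ge3$, and hence for $|y|\le5/3$
\[
	e^y-1-y\le y^2\Bigl(\frac12+\frac{|y|/6}{1-|y|/4}\Bigr)\le y^2\Bigl(\frac12+\frac{10}{21}\Bigr)\le y^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{Lem:moment}]
Let $x_v=\sigma_v-\bar\sigma$. Then $|x_v|\le2$, $\sum_vx_v=0$, and $\sum_vx_v^2=n(1-\bar\sigma^2)\le n$. The weights $y_{uv}=x_ux_v/\sqrt{\dd}$ therefore satisfy $|y_{uv}|\le4/2.4=5/3$ and
\begin{equation}\label{Eq:sums}
	\sum_{u<v}y_{uv}=-\frac1{2\sqrt{\dd}}\sum_vx_v^2\le0,
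	\qquad
	\sum_{u<v}y_{uv}^2\le\frac1{2\dd}\Bigl(\sum_vx_v^2\Bigr)^2\le\frac{n^2}{2\dd}.
\end{equation}
By Fact~\ref{Fact:mgf}, $\E\exp(X_\sigma/\sqrt{\dd})\le\exp\bigl(pn^2/(2\dd)\bigr)=e^{n/2}$.
\end{proof}

The proof of Theorem~\ref{Thm:Main} is now complete.

\begin{remark}\label{Rem:large_d}
Suppose that $\dd\to\infty$, put $\lambda=2\sqrt{\ln2}$, and fix constants $C>C'>\lambda$. The weights $\lambda y_{uv}$ tend to $0$ uniformly, so in the proof of Fact~\ref{Fact:mgf} we may use $e^y-1\le y+(1/2+o(1))y^2$. Then \eqref{Eq:sums} gives $\E\exp(\lambda X_\sigma/\sqrt{\dd})\le\exp\bigl((\lambda^2/4+o(1))n\bigr)$, uniformly in $\sigma$. Since $2^n=\exp(\lambda^2n/4)$,
\[
	\Pra{\max_\sigma X_\sigma\ge C'n\sqrt{\dd}/2}
	\le\exp\Bigl(\Bigl(\frac{\lambda^2}2-\frac{\lambda C'}2+o(1)\Bigr)n\Bigr)=o(1).
\]
As whp $e(\Gnp)=(1+o(1))n\dd/2$, Fact~\ref{Fact:signs} shows that whp $\modu(\Gnp)\le C/\sqrt{\dd}$.
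\end{remark}

\section{Lower bound on the modularity of $\mathbf{G(n,p)}$ -- proof of Theorem \ref{Thm:Lower}}\label{Sec:lower}

Call $S\subseteq[n]$ \emph{balanced} if $|S|$ and $|\bar S|$ differ by at most one.

\begin{theorem}[Theorem 1.2 of \cite{Dembo2017}]\label{Thm:DMS}
Let $c$ be a large constant. In a uniformly random graph on $[n]$ with $\lfloor cn\rfloor$ edges, whp the minimum of $e(S,\bar S)$ over balanced sets $S$ equals
\[
	\Bigl(\frac c2-P_*\sqrt{\frac c2}+o_c(\sqrt c)\Bigr)n.
\]
\end{theorem}

\begin{proof}[Proof of Theorem \ref{Thm:Lower}]
We may assume $\dd\ge1$. Generate $\Gnp$ by ordering all pairs uniformly at random and keeping the first $m$, where $m\sim\Bin{\binom n2}{p}$ is independent of the order. Whp $m=n\dd/2+o(n)$, and then this graph differs in $o(n)$ edges from the one formed by the first $\lfloor n\dd/2\rfloor$ pairs. By Theorem~\ref{Thm:DMS} with $c=\dd/2$, whp $\Gnp$ has a balanced set $S$ with
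\begin{equation}\label{Eq:cut}
	\frac{e(S,\bar S)}m\le\frac12-\frac{P_*+o_{\dd}(1)}{\sqrt{\dd}}.
\end{equation}

For a fixed balanced set $T$ let $\Delta_T=e(T)-e(\bar T)$. Use the weight $1/\sqrt{\dd}$ on pairs inside $T$, the weight $-1/\sqrt{\dd}$ on pairs inside $\bar T$, and $0$ elsewhere. Then $\sum y_{uv}\le n/2$ and $\sum y_{uv}^2\le n^2/(2\dd)$, so Fact~\ref{Fact:mgf} gives $\E\exp(\Delta_T/\sqrt{\dd})\le e^n$. Hence $\Pr(\Delta_T\ge2n\sqrt{\dd})\le e^{-n}$. As $\Delta_{\bar T}=-\Delta_T$, the union bound shows that whp $|\Delta_T|\le2n\sqrt{\dd}$ for all balanced $T$.

Finally, $\vol(S)=m+\Delta_S$ and $\vol(\bar S)=m-\Delta_S$. By \eqref{Eq:def} and \eqref{Eq:cut}, whp
\[
	\modu_{\{S,\bar S\}}(\Gnp)=\frac12-\frac{e(S,\bar S)}m-\frac{\Delta_S^2}{2m^2}
	\ge\frac{P_*+o_{\dd}(1)}{\sqrt{\dd}}-\frac{8+o(1)}{\dd},
\]
and the last term is absorbed into $o_{\dd}(1)/\sqrt{\dd}$.
\end{proof}

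\end{document}
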